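# A Short Proof of the Error Bound for Online Semi-Supervised Learning on Quantized Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the error bound of Valko, Kveton, Huang, and Ting for online semi-supervised learning on quantized graphs. Its known proof splits the error into three terms and controls them by algorithmic stability, spectral estimates, and matrix perturbation. We show that one row of the linear system that defines the predictions is enough. The proof takes a few lines and uses no outside result. It gives a stronger bound, which holds deterministically and has no stability or quantization term. We also treat normalized Laplacians and give short proofs of the separate estimates, including the quantization rate.

## 1 INTRODUCTION

Graph-based semi-supervised learning (SSL) spreads a few known labels over a similarity graph, often by means of the harmonic solution (HS) of Zhu, Ghahramani, and Lafferty (2003). On a data stream, this graph soon becomes too large to store. Valko, Kveton, Huang, and Ting (2010) therefore move the examples to a small set of centroids and predict with a regularized HS on the resulting graph. Their main theoretical result bounds the average squared error of these online predictions by the empirical risk of the offline solution.

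Their proof passes from the quantized solution to the unquantized online solution, then to the offline solution, and finally to the labels. The last step is imported from Kveton et al. (2010b). It rests in turn on a generalization theorem of Belkin, Matveeva, and Niyogi (2004) and a stability estimate of Cortes et al. (2008). The outline in Kveton et al. (2010a) and the thesis of Valko (2011) rely on the same stability result, and we know of no shorter proof. Later guarantees for SSL in limited memory concern other algorithms (Calandriello et al., 2016; Wagner et al., 2018).

Our only tool for the main bound is the discrete maximum principle, which is classical. It underlies the bound of Varah (1975) for diagonally dominant matrices, and García Trillos and Murray (2020) apply it to graph Laplacian regression. Two earlier remarks are also close to our argument. Valko et al. (2010, Section 4.2) bound one of their three terms by noting that strongly regularized solutions are all near zero. Kveton et al. (2010b) note that it is hard to make the empirical risk and the stability term small together.

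Our contribution is to apply a single pointwise estimate to *both sides* of the inequality. A prediction near zero cannot be very far from a label $\pm1$, which bounds the online error from above. It cannot be very close to that label either, which bounds the empirical risk from below. No two solutions ever need to be compared.

Sections 2 and 3 define the solution and the algorithm. Section 4 states the bound, and Section 4.1 contains its whole proof. The remaining subsections cover variants, the auxiliary estimates, and the limits of the bound.

We write $\mathbf{x}_1,\dots,\mathbf{x}_n$ for the examples and $y_i\in\{-1,1\}$ for their true labels. The learner sees the labels on a set $l$ of size $n_l\ge1$, and $u$ is the set of the other $n_u$ examples. The largest eigenvalue of a symmetric matrix $L$ is $\lambda_M(L)$.

## 2 REGULARIZED HARMONIC SOLUTION

Consider a graph on some of the examples, with symmetric weights $w_{ij}\ge0$ and degrees $d_i=\sum_j w_{ij}$. Its Laplacian $L=D-W$ is positive semidefinite and acts as $(L\ell)_i=\sum_j w_{ij}(\ell_i-\ell_j)$. The analysis of Valko et al. concerns the HS with soft label constraints,

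$$\min_{\ell}\ (\ell-\mathbf{z})^\mathsf{T}C(\ell-\mathbf{z})+\ell^\mathsf{T}(L+\gamma_g I)\ell. \tag{1}$$

Here $\gamma_g>0$ and $C$ is diagonal. A labeled vertex has $z_i=y_i$ and $C_{ii}=1$. An unlabeled vertex has $z_i=0$ and $C_{ii}=c_u\in(0,1]$. Since $C\mathbf{z}=\mathbf{z}$, the minimizer is the unique solution of

$$(C+L+\gamma_g I)\,\ell=\mathbf{z}. \tag{2}$$

Throughout, we abbreviate

$$a=\frac{1}{\gamma_g+1}.$$

## 3 ALGORITHM

The learner quantizes the stream with a variant of incremental $k$-centers (Charikar et al., 1997). It keeps a radius $r$ and a set of centroids, which are examples at pairwise distance at least $r$. A new example joins a centroid closer than $r$, or else becomes a centroid. When there are more than $k$ centroids, $r$ is multiplied by a fixed $m>1$ and the centroids are thinned to restore the separation. Each discarded centroid hands its examples to a surviving one within the new radius.

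Let $L^{\mathrm o}_t$ be the Laplacian of the graph on the examples available at step $t$. Let $L^{\mathrm q}_t$ be the Laplacian on the same vertices after the examples are moved to their centroids. As in the original analysis, we keep coinciding vertices separate. The corresponding solutions of (1) are $\ell^{\mathrm o}[t]$ and $\ell^{\mathrm q}[t]$, and $\ell^*$ is the solution on the full graph. The prediction for $\mathbf{x}_t$ is $\ell^{\mathrm q}_t[t]$. The labeled examples may be given in advance or arrive with the stream.

## 4 THEORETICAL ANALYSIS

We compare the online error with the offline empirical risk,

$$E=\frac1n\sum_{t=1}^n(\ell^{\mathrm q}_t[t]-y_t)^2,\qquad \widehat R=\frac1{n_l}\sum_{i\in l}(\ell^*_i-y_i)^2 .$$

The main result of Valko et al. is the combination of their Propositions 2–5. It states that if the labeled examples are selected i.i.d., then with probability at least $1-\delta$,

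$$E\le\frac92\left[\widehat R+\Delta_T(\beta)+4n_la^2+\frac{n_l}{c_u^2\gamma_g^4}\max_t\|L^{\mathrm q}_t-L^{\mathrm o}_t\|_F^2\right]. \tag{3}$$

We have made the time index in the last term explicit. The transductive error is

$$\Delta_T(\beta)=\beta+\sqrt{\frac{2\ln(2/\delta)}{n_l}}\,(n_l\beta+4),$$

where $\beta\ge0$ is a stability coefficient, which they bound by

$$\bar\beta=2\left[\sqrt2\,a+\sqrt{2n_l}\,\frac{1-\sqrt{c_u}}{\sqrt{c_u}}\,\frac{\lambda_M(L)+\gamma_g}{\gamma_g^2+1}\right].$$

Their headline rate is for constant $n_l$, bounded quantization error, and $\gamma_g=\Omega(n^{1/4})$. Kveton et al. (2010a, Section 3.2) write it as

$$E\le\tfrac92\widehat R+O(n^{-1/2}). \tag{4}$$

### 4.1 BOUNDING $\frac1n\sum_{t=1}^n(\ell^{\mathrm q}_t[t]-y_t)^2$

We start with the maximum principle.

**Lemma 1.** *On any graph, the solution of (1) satisfies $\|\ell\|_\infty\le a$.*

**Proof:** Let $i$ maximize $|\ell_i|$. After negating $\ell$ and $\mathbf{z}$ if necessary, we have $\ell_i=\|\ell\|_\infty$. Then $(L\ell)_i=\sum_jw_{ij}(\ell_i-\ell_j)\ge0$, so row $i$ of (2) gives

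$$(C_{ii}+\gamma_g)\,\ell_i\le z_i .$$

If $i$ is labeled, this yields $\ell_i\le a$. Otherwise it yields $\ell_i\le0$. ∎

The main bound follows at once.

**Proposition 1.** *For all data, labels, labeled sets, and quantizations, and every $\gamma_g>0$,*

$$E\le2\widehat R+8a^2\qquad\text{and}\qquad E\le\widehat R+4a. \tag{5}$$

*In particular, (3) always holds, and (4) holds whenever $\gamma_g=\Omega(n^{1/4})$.*

**Proof:** By Lemma 1, every entry of every solution is at distance between $1-a$ and $1+a$ from either label. Hence

$$E\le(1+a)^2\qquad\text{and}\qquad\widehat R\ge(1-a)^2 .$$

Now (5) follows from $(1+a)^2\le2(1-a)^2+2(2a)^2$ and $(1+a)^2=(1-a)^2+4a$.

All terms of (3) are nonnegative, so its right-hand side is at least $\frac92\widehat R+18n_la^2\ge2\widehat R+8a^2$. Finally, $a^2=O(n^{-1/2})$ when $\gamma_g=\Omega(n^{1/4})$. ∎

This completes the proof of the main result. It needs no sampling assumption, and the rate (4) no longer requires $n_l$ or the quantization error to stay bounded.

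### 4.2 BOUNDING THE ERROR OF TWO VARIANTS

Valko et al. use two variants of the setting above. They switch to the normalized Laplacian $I-D^{-1/2}WD^{-1/2}$ when they estimate the quantization error, and their pseudocode enforces the labels as hard constraints. To cover both, we use a Euclidean substitute for Lemma 1.

**Lemma 2.** *Let $\ell$ solve (1) with any symmetric positive semidefinite $L$, and let $\ell_l$ be its restriction to the labeled vertices. Then $\|\ell_l\|_2\le a\sqrt{n_l}$ and $\|\ell\|_2\le\sqrt{n_l}/\gamma_g$.*

**Proof:** Multiplying (2) by $\ell^\mathsf{T}$ and dropping nonnegative terms gives

$$\|\ell_l\|_2^2+\gamma_g\|\ell\|_2^2\le\ell^\mathsf{T}\mathbf{z}\le\sqrt{n_l}\,\|\ell_l\|_2 .$$

Both claims follow because $\|\ell_l\|_2\le\|\ell\|_2$. ∎

**Proposition 2.** *Replace the Laplacians by arbitrary symmetric positive semidefinite matrices.*

*(i) If $\gamma_g\ge1$, then $E\le2\widehat R+18n_la^2$. Hence (3) holds, and so does (4) for constant $n_l$ and $\gamma_g=\Omega(n^{1/4})$.*

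*(ii) For every $\gamma_g>0$, (3) holds for any online predictions in $[-1,1]$, however they are computed.*

**Proof:** Lemma 2 and the triangle inequality give $\widehat R^{1/2}\ge1-a$.

(i) By Lemma 2, each prediction has absolute value at most $\sqrt{n_l}/\gamma_g\le2a\sqrt{n_l}$. Thus

$$E^{1/2}\le1+2a\sqrt{n_l}\le\widehat R^{1/2}+3a\sqrt{n_l},$$

and squaring gives the claim.

(ii) Here $E\le4$. If $n_l=1$, then already $\Delta_T(\beta)\ge4\sqrt{2\ln2}>4$. If $n_l\ge2$, the right-hand side of (3) is at least

$$\tfrac92\left[(1-a)^2+8a^2\right]=4+\tfrac12(9a-1)^2\ge4 .\qquad∎$$

The hypothesis in (ii) is one that Valko et al. make in the proof of their Proposition 2. It holds for the hard-constrained HS with $L=D-W$. Indeed, an unlabeled vertex then satisfies $\gamma_g\ell_i+(L\ell)_i=0$, so, as in Lemma 1, it cannot carry a nonzero maximum of $|\ell_i|$.

For normalized Laplacians, the case left over is $\gamma_g<1$ with predictions outside $[-1,1]$. There the bound is false. Take two unquantized examples with label $1$, and let $W=\mathbf{g}\mathbf{g}^\mathsf{T}$ with $\mathbf{g}=(\varepsilon^2,1-\varepsilon^2)$ and $\gamma_g=c_u=\varepsilon^2$. Label one example at random. With probability $1/2$ it is the first, and then (2) gives

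$$\ell^{\mathrm q}[2]=\ell^*=\frac{1}{5+\varepsilon^2}\left(3,\ \frac{\sqrt{1-\varepsilon^2}}{\varepsilon}\right).$$

As $\varepsilon\to0$, the error $E$ grows like $\varepsilon^{-2}$. For $\beta\le\bar\beta$ and fixed $\delta<1/2$, the right-hand side of (3) is only $O(\varepsilon^{-1})$.

### 4.3 BOUNDING THE INDIVIDUAL TERMS

Nothing in this subsection is needed for (3) or (4). The estimates behind the original decomposition have their own interest, however, and they also have short proofs.

**Proposition 3.** *For Laplacians of the form $D-W$ and every step $t$,*

$$\frac1n\sum_{i=1}^n(\ell^*_i-y_i)^2\le\widehat R+4a\le\widehat R+\Delta_T(\bar\beta), \tag{6}$$

$$(\ell^{\mathrm o}_t[t]-\ell^*_t)^2\le4a^2, \tag{7}$$

$$\|\ell^{\mathrm q}[t]-\ell^{\mathrm o}[t]\|_2^2\le\frac{n_l}{\gamma_g^4}\,\|L^{\mathrm q}_t-L^{\mathrm o}_t\|_F^2. \tag{8}$$

*Inequality (8) also holds for normalized Laplacians.*

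**Proof:** By Lemma 1, the average in (6) is at most $(1+a)^2\le\widehat R+4a$. Moreover, $\Delta_T(\bar\beta)\ge2\bar\beta\ge4a$, since $2n_l\ln(2/\delta)\ge1$. Inequality (7) is immediate from Lemma 1. For (8), subtract two copies of (2) to get

$$(C+L^{\mathrm q}_t+\gamma_gI)(\ell^{\mathrm q}[t]-\ell^{\mathrm o}[t])=(L^{\mathrm o}_t-L^{\mathrm q}_t)\,\ell^{\mathrm o}[t].$$

The matrix on the left is symmetric with eigenvalues at least $\gamma_g$, and $\|\ell^{\mathrm o}[t]\|_2\le\sqrt{n_l}/\gamma_g$ by Lemma 2. ∎

Inequality (6) is Proposition 3 of Valko et al. at their explicit value $\bar\beta$. We do not reprove the general stability theorem for smaller $\beta$, because our Proposition 1 gives (3) for every $\beta\ge0$. Inequalities (7) and (8) improve their Propositions 4 and 5 by the factors $n_l$ and $c_u^{-2}$. The proof of (8) is their perturbation argument, which follows Cortes et al. (2008), written for the symmetric system (2).

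It remains to recover the quantization rate in their Propositions 6 and 7. We take the initial radius, which they leave unspecified, to be $O(k^{-1/d})$. In place of an approximation guarantee for $k$-centers, we use the familiar pigeonhole argument on $k+1$ separated points (Gonzalez, 1985). The geometric series below is from Valko et al.

**Proposition 4.** *Let the data lie on a smooth compact $d$-dimensional submanifold $\mathcal M$ of Euclidean space, possibly with boundary.*

*(i) At every step, each example is within distance $\rho=O(k^{-1/d})$ of its centroid.*

*(ii) Let the weights come from a symmetric function with values in $[0,B]$ that is $M$-Lipschitz in each argument. Suppose the unquantized graph at step $t$ has $s$ vertices, all of degree at least $cs$ for a constant $c>0$. Then the normalized Laplacians satisfy $\|L^{\mathrm q}_t-L^{\mathrm o}_t\|_F^2=O(k^{-2/d})$ as $k\to\infty$, uniformly in $t$.*

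**Proof:** (i) By compactness, $\mathcal M$ is covered by finitely many Lipschitz images of $[0,1]^d$. Subdividing these cubes covers $\mathcal M$ by at most $k$ sets of diameter $O(k^{-1/d})$. The radius grows only when there are $k+1$ centroids at pairwise distance at least $r$, and two of them must share a set. Therefore $r=O(k^{-1/d})$ at all times. Following an example through its successive centroids bounds its displacement by $r+r/m+r/m^2+\dots=rm/(m-1)$.

(ii) Entry $(i,j)$ of $D^{-1/2}WD^{-1/2}$ equals

$$\frac1s\,f\!\left(w_{ij},\frac{d_i}{s},\frac{d_j}{s}\right),\qquad f(w,p,q)=\frac{w}{\sqrt{pq}} .$$

Quantization changes each argument of $f$ by at most $2M\rho$. Once $2M\rho\le c/2$, the old and new arguments lie in the box $[0,B]\times[c/2,B]^2$, on which $f$ is Lipschitz. Each of the $s^2$ entries thus changes by $O(\rho/s)$, and the squared changes sum to $O(\rho^2)$. ∎

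With (8), this shows that for normalized Laplacians, quantization changes the predictions by $O(n_l\gamma_g^{-4}k^{-2/d})$ in mean square.

### 4.4 DISCUSSION

We first ask how much regularization is needed to remove the factor in front of $\widehat R$. By (5), $\gamma_g=\Omega(n^{1/2})$ gives $E\le\widehat R+O(n^{-1/2})$. The choice $\gamma_g=n^{1/4}$ is not enough, as the next proposition shows.

**Proposition 5.** *Fix the data and the labeled set, and let the labels be independent uniform signs. Suppose that $\lambda_M(L)\le2$ on the full graph, as holds for every normalized Laplacian. Then, with probability at least $1/2$,*

$$E-\widehat R\ge\frac1{\gamma_g+3}-\frac{n_l}{n}.$$

**Proof:** The quantity $n_l\widehat R$ is at most the minimum of (1), which equals

$$n_l-\mathbf{z}^\mathsf{T}(C+L+\gamma_gI)^{-1}\mathbf{z}\le n_l-\frac{n_l}{\gamma_g+3}.$$

On the other hand, $nE\ge n_u-2\sum_{t\in u}y_t\,\ell^{\mathrm q}_t[t]$. The predictions do not depend on the labels in $u$, so the sum is distributed symmetrically about zero. Hence $E\ge n_u/n$ with probability at least $1/2$. ∎

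Valko et al. (2010, Section 4.4) describe their result informally as convergence to the empirical risk at the rate $O(n^{-1/2})$. Proposition 5 shows that this must be read with a leading factor, as in (4).

The short proof also shows how little the bound says. By the proof of Proposition 2(ii), the right-hand side of (3) is never below $4$, the largest squared error of a prediction in $[-1,1]$. As $\gamma_g$ grows, both $E$ and $\widehat R$ tend to $1$, the error of always predicting zero. Neither (3) nor (5) therefore explains the accuracy of the *signs* of the predictions, which is what the original experiments measure.

## 5 CONCLUSION

We have derived the error bound for online SSL on quantized graphs from the single fact that a regularized HS with soft constraints has entries of size at most $1/(\gamma_g+1)$. The argument needs no error decomposition, concentration inequality, or perturbation estimate, and it gives a deterministic bound with smaller constants.

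A natural next step is to bound the classification error of the same learner. Such a result would have to relate the labels to the graph, which the present bounds never do.
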